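# Deciding Indistinguishability with Case Trees

Claude

*Autonomous unpublished manuscript*

### A Short Proof for Irreducible Decryption Calls and Constraints Given by a Length Function

**Abstract.** Koutsos gave a decision procedure for a set of Bana–Comon axioms for computational indistinguishability under IND-CCA₂ encryption. We give a short, self-contained proof of decidability under two hypotheses absent from his statement: decryption oracle calls are not redexes, and length constraints come from a length function, as in his example. Neither can simply be dropped. If an IND-CCA₂ scheme exists, omitting either one makes the problem undecidable for some length predicate allowed by the original statement. Our proof reads a derivation as a decision tree with a simulator at each leaf, and shrinks this tree directly.

## I. Introduction

Many security properties of protocols say that no efficient adversary can tell two executions apart. Bana and Comon [2] express such a property, for a bounded number of sessions, as a ground formula $\vec u\sim\vec v$. One proves it by deriving the formula from axioms that are valid under the cryptographic assumptions.

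*a) Deciding Security:* Koutsos [1] considers a set $\mathsf{Ax}$ of structural axioms and axioms for IND-CCA₂ encryption. His main theorem states that unsatisfiability of $\mathsf{Ax}\wedge\vec u\not\sim\vec v$ is decidable. The obstacle is that equational reasoning can introduce arbitrary terms into a derivation. His proof controls them through rule commutations, boxed and frozen conditionals, normal forms for proofs and a series of cut eliminations, developed over seven appendices. We know of no other proof.

*b) Contributions:* Under the hypotheses below, we prove the theorem without this machinery and without using any result of [1]. A direct induction turns a derivation into a tree of case studies. We answer "true" to every case study unrelated to the goal, and replace every plaintext that is never inspected by a dummy. What remains can be found by finite search.

*c) Scope and Limitations:* We make two hypotheses, stated precisely in Section III-B.

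- **(H1)** A decryption oracle call is not a redex of the decryption equation. The argument of [1] relies on this tacitly: its Proposition 6 fails otherwise (Example 1).
- **(H2)** Length constraints come from a computable length function with padding symbols. This covers both concrete settings of [1]: no constraints, and block cipher lengths.

We therefore do not prove the statement of [1] to the letter. If an IND-CCA₂ scheme exists, that statement is false in its printed generality, and remains false with only one of the hypotheses (Proposition 1). We do not claim that the hypotheses are the weakest possible. In particular, we leave open whether (H1) is needed in the two concrete settings.

*d) Outline:* Sections II and III present the logic and the axioms, and Section IV states the result. Section V introduces case trees, Section VI analyses their branches, and Section VII bounds them. Section VIII discusses related works. The appendices compare our notation with that of [1] and prove Proposition 1.

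## II. The Logic

All terms are ground. They are built from an infinite set of names and a signature $\mathcal F$ containing
$$\langle\_,\_\rangle,\ \pi_1,\ \pi_2,\ \mathsf{pk},\ \mathsf{sk},\ \{\_\}_{\_}^{\_},\ \mathsf{dec},\ \mathbf 0,\ \mathsf{eq},\ \mathsf{true},\ \mathsf{false},\ \mathsf{if}$$
and countably many free symbols, which represent for instance the adversary's computations. The *ciphertext* $\{m\}_p^r$ has plaintext $m$, key $p$ and seed $r$. The term $\mathbf 0(u)$ stands for a string of zeros as long as $u$.

A term is *Boolean* if its head is $\mathsf{eq}$, $\mathsf{true}$, $\mathsf{false}$ or a Boolean free symbol, or if it is a conditional with Boolean branches. The *test* $b$ of a conditional $\mathsf{if}(b,u,v)$ must be Boolean.

An atomic formula is $\vec u\sim\vec v$, with vectors of equal length. The letters $\sigma,\tau$ range over its two *sides* $\mathsf l,\mathsf r$.

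## III. Axioms

The axioms are Horn clauses. Hence $\mathsf{Ax}\wedge\vec u\not\sim\vec v$ is unsatisfiable exactly when $\vec u\sim\vec v$ is derivable using their ground instances as rules.

### A. Equality and Structural Axioms

The congruence $=_R$ is generated by four groups of equations.

- $R_1$: $\pi_i\langle x_1,x_2\rangle=x_i$, $\ \mathsf{eq}(x,x)=\mathsf{true}$, $\ \mathsf{dec}(\{x\}^z_{\mathsf{pk}(y)},\mathsf{sk}(y))=x$.
- $R_2$: $f(\vec u,\mathsf{if}(b,x,y),\vec v)=\mathsf{if}(b,f(\vec u,x,\vec v),f(\vec u,y,\vec v))$ for $f\ne\mathsf{if}$, and $\mathsf{if}(\mathsf{if}(b,a,c),x,y)=\mathsf{if}(b,\mathsf{if}(a,x,y),\mathsf{if}(c,x,y))$.
- $R_3$: $\mathsf{if}(b,x,x)=\mathsf{if}(\mathsf{true},x,y)=\mathsf{if}(\mathsf{false},y,x)=x$, and $\mathsf{if}(b,\mathsf{if}(b,x,y),z)=\mathsf{if}(b,x,\mathsf{if}(b,y,z))=\mathsf{if}(b,x,z)$.
- $R_4$: $\mathsf{if}(b,\mathsf{if}(a,x,y),z)=\mathsf{if}(a,\mathsf{if}(b,x,z),\mathsf{if}(b,y,z))$, and $\mathsf{if}(b,x,\mathsf{if}(a,y,z))=\mathsf{if}(a,\mathsf{if}(b,x,y),\mathsf{if}(b,x,z))$.

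The rules Perm, Restr and Dup permute, delete and duplicate components, in the same way on both sides. Sym exchanges the sides, and R replaces a term by an $R$-equal one. The remaining structural rules are
$$\frac{\vec w,\vec u\sim\vec w',\vec u'}{\vec w,f(\vec u)\sim\vec w',f(\vec u')}\ \mathrm{FA}
\qquad
\frac{\vec w,b,(u_i)_i\sim\vec w',b',(u'_i)_i\qquad \vec w,b,(v_i)_i\sim\vec w',b',(v'_i)_i}{\vec w,(\mathsf{if}(b,u_i,v_i))_i\sim\vec w',(\mathsf{if}(b',u'_i,v'_i))_i}\ \mathrm{CS}$$
where $f\neq\mathbf 0$ and $b,b'$ are if-free.

Oriented from left to right, $R_1$ terminates and has no critical pairs. We write $u{\downarrow}$ for the $R_1$-normal form. A *value* is an if-free normal term. A *valuation* $v$ maps Boolean values to $\{0,1\}$, with $v(\mathsf{true})=1$ and $v(\mathsf{false})=0$. It assigns to each term $t$ a value $t[v]$:
$$f(\vec u)[v]=f(\vec u[v]){\downarrow}\quad(f\neq\mathsf{if}),\qquad
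\mathsf{if}(b,u_1,u_0)[v]=u_e[v]\ \text{ where } e=v(b[v]).$$
Names evaluate to themselves.

**Lemma 1.** *We have $s=_Rt$ if and only if $s[v]=t[v]$ for every valuation $v$.*

*Proof.* Each equation preserves evaluation. Conversely, $R_1$, $R_2$ and $R_3$ turn any term into a decision tree whose tests and leaves are values, and which never tests $\mathsf{true}$ or $\mathsf{false}$.

For such a tree $t$, let $t_e$ result from answering $e$ to every occurrence of a test $b$. Then $\mathsf{if}(b,t,z)=_R\mathsf{if}(b,t_1,z)$, by induction on $t$. Indeed, if the root tests $b$, use $R_3$. Otherwise apply $R_4$, the induction hypothesis, and $R_4$ backwards. The else branch is symmetric, so $t=_R\mathsf{if}(b,t,t)=_R\mathsf{if}(b,t_1,t_0)$. Conclude by induction on the number of distinct tests in $s$ and $t$. ∎

### B. Cryptographic Assumptions

We present the CCA2 axioms through the computation that their two sides share. Appendix A relates this to the notation of [1].

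Fix a finite set $K$ of names and new constants $x_1,\dots,x_n$, called *challenges*. Each $x_i$ has a key $k_i\in K$ and a seed $r_i$. The seeds are distinct names outside $K$. All other names are *public*.

**Definition 1.** A *recipe* is built from public names, challenges and atoms $\mathsf{pk}(k)$, using $\mathcal F$ and new unary symbols $D_k$, where $k\in K$. Two restrictions apply:

- the argument of $\mathbf 0$ is *public*, that is, it contains no challenge and no $D_k$;
- the argument of $D_k$ contains neither $\mathsf{if}$ nor $\mathbf 0$.

A recipe $D_k(q)$ is a *call*. Its *guards* are the recipes $\mathsf{eq}(q,x_i)$ such that $k_i=k$ and $x_i$ occurs in $q{\downarrow}$. Normalization treats the new symbols as free.

**Definition 2.** A *simulator* consists of the data above and, for each side $\sigma$, a permutation $\mu_\sigma$ of finitely many names and recipes $m_{1,\sigma},\dots,m_{n,\sigma}$. The recipe $m_{i,\sigma}$ contains no $\mathbf 0$ and no $x_j$ with $j\ge i$.

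The *expansion* $\rho^\sigma$ of a recipe is obtained by applying the following replacements exhaustively, and then $\mu_\sigma$:
$$x_i\mapsto\{m_{i,\sigma}\}^{r_i}_{\mathsf{pk}(k_i)},\qquad
D_k(q)\mapsto\mathsf{if}(g_1,\mathbf 0(d),\dots\mathsf{if}(g_p,\mathbf 0(d),d)\dots).$$
Here $d=\mathsf{dec}(q,\mathsf{sk}(k))$ and $g_1,\dots,g_p$ are the guards. A simulator must satisfy $\mathsf{EQL}(m_{i,\mathsf l}^{\mathsf l},m_{i,\mathsf r}^{\mathsf r})$ for all $i$, where $\mathsf{EQL}$ is a user-supplied predicate expressing equality of lengths.

The CCA2 axioms are the formulas $\vec\rho^{\,\mathsf l}\sim\vec\rho^{\,\mathsf r}$ where, for some simulator, each component of $\vec\rho$ is public, a challenge or a call. The set $\mathsf{Ax}$ consists of these axioms and the structural rules.

Our hypotheses are as follows.

**(H1)** In every call $D_k(q)$, the term $q{\downarrow}$ is neither a challenge with key $k$ nor a ciphertext with key $\mathsf{pk}(k)$.

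**(H2)** $\mathsf{EQL}(u,v)$ holds exactly when $\ell(u)\asymp\ell(v)$. Here $\ell$ is a computable partial function from terms to *lengths*, invariant under renaming. The relation $\asymp$ is symmetric, and each length has a finite, computable set of neighbours. Moreover:

1. For each length $\lambda$ one can compute a free symbol $\mathsf{pad}_\lambda$ such that $\ell(\mathsf{pad}_\lambda(\mathsf n))=\lambda$ for all names $\mathsf n$.
2. If $\ell(u)=\ell(v)=\lambda$, then $\ell(\mathsf{if}(b,u,v))=\lambda$.
3. A term that has a length keeps it when we contract an $R_1$-redex, change a test, replace a conditional by one of its branches, or replace a plaintext by a term of the same length (by any term, if the plaintext has no length).

### C. Comments and Examples

Omitting length constraints amounts to taking $\ell$ constant. The block cipher function of [1, Appendix II-B] is defined by structural recursion, ignores tests and has padding symbols. It satisfies (H2) with $\asymp$ the equality.

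For a general $\mathsf{EQL}$, [1] asks only for polynomial-time decidability and *branch invariance*: $\mathsf{EQL}(\mathsf{if}(b,u,v),t)$ implies $\mathsf{EQL}(u,t)$ and $\mathsf{EQL}(v,t)$.

*Example 1.* Drop (H1), and let $x$ have plaintexts $\mathsf n_1$ and $\mathsf n_0$. Modulo $R$, the call $D_k(x)$ expands to $\mathbf 0(\mathsf n_1)$ and $\mathbf 0(\mathsf n_0)$. The recipe $\mathsf{eq}(\mathbf 0(\mathsf n_0),D_k(x))$ then gives a derivation of $\mathsf{eq}(\mathbf 0(\mathsf n_0),\mathbf 0(\mathsf n_1))\sim\mathsf{true}$. According to [1, Proposition 6], no such derivation exists.

**Proposition 1.** *Suppose that some IND-CCA₂ scheme satisfies $R_1$. If either (H1) or (H2) is omitted, or both are, then derivability is undecidable for some polynomial-time, branch invariant predicate $\mathsf{EQL}$.*

The proof is in Appendix B, and nothing below depends on it. From now on we assume (H1) and (H2).

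## IV. Main Result and Difficulties

**Theorem (Main Result).** *Under (H1) and (H2), there is an algorithm that, given a ground formula $\vec u\sim\vec v$, decides whether $\mathsf{Ax}\wedge\vec u\not\sim\vec v$ is unsatisfiable.*

A derivation may perform case studies on tests foreign to the goal. We would like to remove each of them by keeping one of its two branches. The difficulty is that the test may guard a decryption hidden inside another test, so that the branch depends on the answer.

*Proof Sketch:* We always keep the "true" branch. A true guard produces the symbol $\mathbf 0$, which can otherwise occur only in public recipes. This forces a useful true guard to be made of subterms already at hand (Lemma 5). Boundedly many tests then remain. They can be large only inside plaintexts, which we trim.

## V. Case Trees

### A. Evaluating Recipes

Fix a simulator. A *skeleton* is an if-free normal recipe. A *view* $w$ is a valuation on Boolean skeletons, and it evaluates each recipe $\rho$ to a skeleton $\rho[w]$ as before. By (H1), the guards of a normal call are skeletons with head $\mathsf{eq}$. The call is *blocked* under $w$ if $w$ makes one of its guards true.

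The *image* $\sigma_w(u)$ of a skeleton is obtained by applying the following replacements from the outside in, and then $\mu_\sigma$:
$$x_i\mapsto\{m_{i,\sigma}[w]\}^{r_i}_{\mathsf{pk}(k_i)},\qquad
D_k(q)\mapsto\begin{cases}\mathbf 0(\mathsf{dec}(q,\mathsf{sk}(k)))&\text{if the call is blocked,}\\ \mathsf{dec}(q,\mathsf{sk}(k))&\text{otherwise.}\end{cases}$$
The *parts* of this image are the skeletons met in the process. They are the subrecipes of $u$ and, recursively, the parts of $\sigma_w(m_{i,\sigma}[w])$ for each $x_i$ in $u$.

**Lemma 2.** *Fix a side $\sigma$.*

*(a) The term $\sigma_w(u)$ determines $u$, its parts and their images, independently of $w$.*

*(b) Images are values. If $f\in\mathcal F\setminus\{\mathsf{if}\}$ and $f(\vec u)$ is a recipe whose arguments are skeletons, then $\sigma_w(f(\vec u){\downarrow})=f(\sigma_w(\vec u)){\downarrow}$.*

*(c) For each valuation $v$ there is a unique view $w$ with $w=v\circ\sigma_w$, called its $\sigma$-view. It satisfies $\rho^\sigma[v]=\sigma_w(\rho[w])$ for all recipes $\rho$. Every view $w$ is the $\sigma$-view of some valuation, which can be chosen freely outside the range of $\sigma_w$.*

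*Proof.* (a) Undo $\mu_\sigma$. A seed $r_i$ can only come from $x_i$. A term $\mathsf{sk}(k)$ with $k\in K$ can only come from a call. A $\mathbf 0$ directly above such a decryption also comes from the call, since recipes apply $\mathbf 0$ only to public arguments. So the replacements can be read backwards in exactly one way. We call $u$ the *decoding* of $\sigma_w(u)$.

(b) Only pairs have pairs as images. Only skeletons with head $\mathsf{sk}$ have images with head $\mathsf{sk}$, and these images are never the secret keys of $K$. Together with injectivity, this shows that $f(\sigma_w(\vec u))$ is a redex exactly when $f(\vec u)$ is, with corresponding results. By (H1), the decryption in the image of a call is not a redex. Both claims follow by induction on the image.

(c) Order recipes lexicographically by largest challenge index, nesting depth of calls, and size. Computing $\sigma_w(u)$ consults $w$ only on skeletons smaller than $u$. So $w=v\circ\sigma_w$ defines $w$ by recursion. The identity follows from (b) by induction along the same order. The last claim holds because $\sigma_w$ is injective and fixes $\mathsf{true}$ and $\mathsf{false}$. ∎

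### B. From Derivations to Trees

**Definition 3.** A *case tree* is a finite binary tree with a simulator at each leaf. Each inner node, called a *split*, carries a pair $(b^{\mathsf l},b^{\mathsf r})$ of Boolean values. Its two outgoing edges carry the *answers* $1$ and $0$. A valuation $v$ *follows* a path on side $\sigma$ if each answer on the path equals $v(b^\sigma)$.

The tree *computes* a pair of terms $(t^{\mathsf l},t^{\mathsf r})$ if each leaf has a recipe $\rho$ with the following property: for both sides $\sigma$, we have $\rho^\sigma[v]=t^\sigma[v]$ whenever $v$ follows the branch to that leaf on side $\sigma$.

The tree is *valid* if the pair at each split is computed by both immediate subtrees of that split.

**Lemma 3.** *A formula $\vec u\sim\vec v$ is derivable if and only if some valid case tree computes every pair $(u_i,v_i)$.*

*Proof.* From left to right, use induction on the derivation. A CCA2 axiom gives a single leaf. Perm, Restr, Dup and R leave the tree unchanged, and Sym exchanges its sides. For CS, join the two trees under a split $(b{\downarrow},b'{\downarrow})$. For FA, apply $f$ to the recipes at each leaf. (A recipe used as a test is first made Boolean: write it as a decision tree on skeletons and replace its non-Boolean leaves by $\mathsf{true}$. The valuations concerned never reach those leaves.)

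From right to left, use induction on the tree. At a leaf, each recipe is built from public recipes, challenges and calls by symbols other than $\mathbf 0$. So the formula follows from a CCA2 axiom by FA, Perm and R.

Otherwise, let the root carry $(b^{\mathsf l},b^{\mathsf r})$, with subtrees $T_1,T_0$. For each computed pair $(t^{\mathsf l},t^{\mathsf r})$, read side $\sigma$ of $T_e$ as a nested conditional $t_e^\sigma$, with the expansions of the recipes at its leaves. Then $T_e$ computes $(t_e^{\mathsf l},t_e^{\mathsf r})$, and $t^\sigma=_R\mathsf{if}(b^\sigma,t^\sigma_1,t^\sigma_0)$ by Lemma 1. By validity, $T_e$ also computes $(b^{\mathsf l},b^{\mathsf r})$. The induction hypothesis thus gives both premises of CS, and R concludes. ∎

Recipes are closed under pairing and projections, so we may take the goal to be a single pair $(t^{\mathsf l},t^{\mathsf r})$. A *certificate* is a valid case tree computing the goal.

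## VI. Proof Form and Key Properties

### A. Shape of the Branches

Fix a leaf. Number the splits on its branch $1,\dots,h$ from the root. Let split $i$ have pair $(b_i^{\mathsf l},b_i^{\mathsf r})$ and answer $e_i$. The index $0$ stands for the goal.

A certificate must compute pair $i$ at this leaf for the valuations that follow the answers *below* $i$, namely $e_{i+1},\dots,e_h$. Call $i$ *live* if such a valuation exists on at least one side. The live indices form a final segment, and the others impose no condition.

Given skeletons $\beta_j$ for the live splits, put
$$W_i=\{w\mid w(\beta_j)=e_j\text{ for all }j>i\}\qquad(i\text{ live}).$$

**Lemma 4.** *A case tree is a certificate if and only if each leaf has Boolean skeletons $\beta_j$ such that:*

- **(S)** *$\sigma_w(\beta_i)=b_i^\sigma$ for every live $i\geq1$, every $w\in W_i$ and both $\sigma$;*
- **(G)** *if $0$ is live, some recipe $\gamma$ satisfies $\sigma_w(\gamma[w])=t^\sigma[v]$, for both $\sigma$, whenever $v$ has $\sigma$-view $w\in W_0$.*

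*In that case the following also hold.*

1. *For live $i$, a valuation follows the answers below $i$ on side $\sigma$ exactly when its $\sigma$-view is in $W_i$.*
2. *Two live splits that agree on one side, or have the same skeleton, have the same skeleton and the same pair.*
3. *If $i$ is not live, there is a conflict below $i$: one pair receives both answers, or $(\mathsf{true},\mathsf{true})$ receives $0$, or $(\mathsf{false},\mathsf{false})$ receives $1$.*

*Proof.* Proceed by descending induction on live $i$. Item 1 is trivial for $i=h$. Given item 1 at $i\ge1$, Lemma 2(c) turns the condition on pair $i$ into the following: some recipe $\rho$ satisfies $\sigma_w(\rho[w])=b_i^\sigma$ for all $w\in W_i$ and both $\sigma$. By Lemma 2(a), $\rho[w]$ is then a single skeleton $\beta_i$ on the nonempty set $W_i$. So the condition is equivalent to (S) at $i$.

In turn, (S) gives $v(b_i^\sigma)=w(\beta_i)$ whenever $v$ has $\sigma$-view $w\in W_i$. This yields item 1 at $i-1$. At index $0$, the condition is (G).

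For item 2, apply (S) and Lemma 2(a) to a view lying in both sets $W_i$. For item 3, let $j$ be the least live index. A view with $w(\beta_p)=e_p$ for all $p\geq j$ would make $j-1$ live. So these equations give both answers to one skeleton, or the wrong answer to a constant. ∎

In particular, in a certificate, the answers below a live index can be followed on both sides.

### B. Key Property of Guards

For a value $b$, let $Z(b)$ be the set of subterms occurring strictly below a $\mathbf 0$ in $b$. For a set $X$ of values, let $\mathrm{Eq}(X)=\{\mathsf{eq}(a,a')\mid a,a'\in X,\ a\neq a'\}$.

**Lemma 5.** *In a certificate:*

*(a) Every split satisfies $|Z(b^{\mathsf l})|=|Z(b^{\mathsf r})|$.*

*(b) Let split $i$ be live at a leaf, and let a call be a part of $b_i^\sigma$. Then one of the following holds:*

- *every guard of the call is some $\beta_j$ with $j>i$ and $e_j=0$;*
- *some guard is a $\beta_j$ with $j>i$, $e_j=1$, and $b_j^\tau\in\mathrm{Eq}(Z(b_i^\tau))$ for both sides $\tau$.*

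*Proof.* Plaintext recipes and arguments of calls contain no $\mathbf 0$. Hence:

(†) A subterm of $\sigma_w(u)$ with head $\mathbf 0$ is the image either of a blocked call or of a public subterm of $u$.

(a) From a child of the split, follow on the left the valuation that satisfies only $\mathsf{true}$. The split is live at the leaf reached, and the view of this valuation blocks no call. By (S) and (†), the $\mathbf 0$-subterms of each component are the renamed $\mathbf 0$-subterms of their common skeleton.

(b) Let the call be $D_k(q)$. By (S) and Lemma 2(a), it is blocked under all views in $W_i$ or under none. Since $W_i$ constrains only the $\beta_j$ with $j>i$, the latter case gives the first alternative. In the former case, some guard $\mathsf{eq}(q,x)$ is a $\beta_j$ with $j>i$ and $e_j=1$.

Fix $w\in W_i$ and put $s^\tau=\tau_w(q)$. Then $b_j^\tau=\mathsf{eq}(s^\tau,\tau_w(x))$, and $\tau_w(x)$ is a proper subterm of $s^\tau$. It remains to prove $s^\tau\in Z(b_i^\tau)$. For this we inspect another leaf.

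Let $p>i$ be the least index such that $e_p=1$ and $b_p^\sigma$ has the form $\mathsf{eq}(s^\sigma,\_)$. Decoding shows that $\beta_p=\mathsf{eq}(q,\_)$, so $b_p^\tau=\mathsf{eq}(s^\tau,\_)$ on both sides.

Let $v$ satisfy only $\mathsf{true}$ and those $b_g^\sigma$ with $i<g<p$ and $e_g=1$. It falsifies every value $\mathsf{eq}(s^\sigma,\_)$. On side $\sigma$, it follows our branch from just below $i$ down to $p$. Continue following it to a leaf. Both $i$ and $p$ are live there. Denote their skeletons by $\beta'_i,\beta'_p$ and the permutations of that leaf by $\mu'_\tau$.

The value $b_i^\sigma$ contains $\mathbf 0(\mathsf{dec}(s^\sigma,\_))$. Under the view of $v$, this is not the image of a blocked call, because the image of any guard would have the form $\mathsf{eq}(s^\sigma,\_)$. By (†), $\beta_i'$ has a public subterm $\mathbf 0(\mathsf{dec}(s_0,\_))$ with $\mu'_\sigma(s_0)=s^\sigma$. Thus $\mu'_\tau(s_0)\in Z(b_i^\tau)$. Decoding $b_p^\sigma$ at the new leaf gives $\beta'_p=\mathsf{eq}(s_0,\_)$, and therefore $s^\tau=\mu'_\tau(s_0)$. ∎

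## VII. Bounding the Proof and Decision Procedure

Let $S$ consist of $\mathsf{true}$, $\mathsf{false}$ and all subterms of the values $s[v]$, where $s$ is a subterm of the goal and $v$ is any valuation. This set is finite and computable, and $t^\sigma[v]$ depends only on the restriction of $v$ to $S$.

Put $A=S\cup\mathrm{Eq}(S)$. Proper subterms of elements of $A$ lie in $S$. Let $N$ bound both $|A|$ and the sizes of its elements. A pair is *relevant* if at least one component is in $A$. By Lemma 4(2), the live splits at a leaf of a certificate carry at most $2N$ distinct relevant pairs.

We call an object *bounded* if, up to renaming, it lies in a finite set computable from the goal. Fix a certificate $T$. We turn it into a bounded one.

### A. Pruning the Tree

Consider the paths from the root that some valuation follows on some side, and that answer $1$ at every irrelevant split. Let $P_0$ contain the relevant pairs reached by these paths, together with $(\mathsf{true},\mathsf{true})$ and $(\mathsf{false},\mathsf{false})$. Let $Z$ be the union of the sets $Z(b)$ over all components $b$ of pairs in $P_0$. Define
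$$P=P_0\cup\{p\in\mathrm{Eq}(Z)\times\mathrm{Eq}(Z)\mid p\text{ is relevant}\}.$$

A split is *kept* if its pair is in $P$. Remove every other split by replacing it with its $1$-subtree, and call the result $T'$. At a leaf of $T'$, the notions "live", $\beta_i$ and $W_i$ still refer to $T$.

**Lemma 6.** *We have $|P|=2^{O(N)}$. At each leaf of $T'$:*

*(a) If some valuation follows the kept answers below $i$, then $i$ is live.*

*(b) If $0$ is live, every removed split on the branch is irrelevant.*

*(c) If $i$ is a kept live split, the splits $j$ supplied by Lemma 5(b) are kept.*

*Proof.* A path used to define $P_0$ extends to a leaf where $0$ is live. It therefore meets at most $2N$ distinct relevant pairs. Its answers are determined by those given at the first occurrences of these pairs. So $|P_0|\le 4^N+2$. Lemma 5(a) gives $|Z|\le 2N|P_0|$, and $|P|\le|P_0|+|Z|^4$.

(a) Splits answered $0$ are kept, so every conflict of Lemma 4(3) involves only kept splits.

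(b) Irrelevant splits are removed, hence answered $1$. Every relevant pair on the branch is therefore in $P_0$.

(c) This is clear if $e_j=0$. Otherwise $b_j^\tau\in\mathrm{Eq}(Z(b_i^\tau))$ on both sides. We have $Z(b_i^\tau)\subseteq Z$ on both sides, and $Z(b_i^\tau)\subseteq S$ on a side where $b_i^\tau\in A$. So pair $j$ is relevant and lies in $\mathrm{Eq}(Z)\times\mathrm{Eq}(Z)$. ∎

### B. Trimming the Terms

Let $U$ be the set of *exposed* ciphertexts, which are:

- the ciphertexts in $A$;
- the images $\sigma_w(c)$ where, at some leaf of $T'$, split $i$ is kept and live, $w\in W_i$, and $c$ is a subterm of $\beta_i$ headed by the encryption symbol.

Reserve infinitely many names unused by the goal, the tree, its simulators and its recipes. To each value $a$ without reserved names, assign a distinct reserved name $\mathsf n_a$. The *dummy* $d(a)$ is $\mathsf{pad}_{\ell(a)}(\mathsf n_a)$, or just $\mathsf n_a$ if $a$ has no length.

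The *trimming* map $\theta$ fixes names and commutes with all symbols, except that
$$\theta(\{a\}_p^r)=\{d(a)\}_{\theta(p)}^{\theta(r)}\qquad\text{if }\{a\}_p^r\notin U.$$
It fixes $A$ pointwise and preserves defined lengths. Let $B$ consist of $U$ and the components of the pairs in $T'$.

**Lemma 7.** *We have $|U|\leq N(|P|+1)$. The set $\theta(B)$ is bounded and has $2^{O(N)}$ distinct subterms.*

*Proof.* Under a common view, the two images of a skeleton coincide up to renaming, except inside the plaintexts of its challenges. Corresponding plaintexts have neighbouring lengths, by (H2).

An exposed ciphertext outside $A$ therefore occurs in one component of a pair of $P$, at a position that also exists in the other component. That other component belongs to $A$. This bounds $|U|$.

By Lemma 6(a), each split of $T'$ is live at some leaf of $T'$. Hence each element of $B\setminus A$ has the form $C[\alpha_1,\dots,\alpha_p]$, where:

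- $C$ is a renamed top part of an element of $A$, and all ciphertexts rooted in $C$ are exposed;
- each $\alpha_j$ is the image of a challenge, and its plaintext length neighbours the length of an element of $A$.

The trimmed term is $C[\theta(\alpha_1),\dots,\theta(\alpha_p)]$. Each $\alpha_j$ either belongs to $U$ or becomes the encryption of a dummy. Thus each element of $B$ contributes $O(N)$ subterms to $\theta(B)$, and all function symbols come from a finite computable set. ∎

### C. Repairing the Leaves

**Lemma 8.** *Apply $\theta$ to the pairs of $T'$. The leaves can be given bounded simulators and bounded recipes that make this tree a certificate.*

*Proof.* Fix a leaf. We keep its keys, challenges and permutations, and change its plaintext recipes.

*Fixing the unwanted tests.* If $0$ is live, let
$$Y=\{u\mid\sigma_w(u)\in A\text{ for some side }\sigma\text{ and some }w\in W_0\}.$$
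Otherwise let $Y$ consist of $\mathsf{true}$, $\mathsf{false}$ and the skeletons of the kept live splits.

In both cases, $Y$ consists of at most $2N$ decodings of elements of $A$. It contains the skeleton of every kept live split. It contains that of no removed live split, by Lemma 6(b) in the first case and Lemma 4(2) in the second.

For a view $w$, let $w^*$ agree with $w$ on $Y$ and equal $1$ elsewhere. Define $W_i'$ like $W_i$, using only the kept splits. Then
$$w\in W_i'\implies w^*\in W_i.$$

*The new simulator.* Fix $\sigma$ and $w$, and write $\kappa=\sigma_{w^*}$ for the old image map. For a skeleton $u$ without reserved names, obtain $\hat u$ by mirroring $\theta$: in each ciphertext $c=\{u_0\}_p^r$ with $\kappa(c)\notin U$, replace $u_0$ by $d(\kappa(u_0))$, working from the outside in. This operation is injective and preserves head symbols. So it creates no redex, preserves (H1), and yields a skeleton.

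With $m=m_{i,\sigma}[w^*]$, define the new plaintext recipe by
$$m'_{i,\sigma}[w]=\begin{cases}\hat m&\text{if }\kappa(x_i)\in U,\\ d(\kappa(m))&\text{otherwise.}\end{cases}$$
By Lemma 2(a), the right-hand side is determined by $\kappa(x_i)$. It therefore depends on $w$ only through skeletons of $Y$ that contain no $\mathbf 0$ and no $x_j$ with $j\geq i$. We take for $m'_{i,\sigma}$ a decision tree testing these skeletons.

The new plaintexts have the old lengths, by induction on $i$. Indeed, $m^\sigma$ and $\kappa(m)$ arise from the old expanded plaintext by selecting branches and contracting redexes. The new expansion of $\hat m$ arises from $m^\sigma$ by replacing plaintexts as in (H2.3) and possibly deleting guards. So all leaves of the decision tree have the old length, and (H2.2) applies.

Write $\kappa'$ for the new image map on side $\sigma$ under $w$. Say that a call $D_k(q)$ is *stable* if it has no guards, or if $\hat q=q$ and it is blocked under $w$ exactly when it is blocked under $w^*$. We claim:
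$$\text{if all calls among the parts of }\kappa(u)\text{ are stable, then }\kappa'(\hat u)=\theta(\kappa(u)).\tag{1}$$
Use induction on $\kappa(u)$. For a challenge, (1) follows from the definition of $m'_{i,\sigma}$. For a call it follows from stability, since passing from $q$ to $\hat q$ cannot add guards. In all other cases, $u\mapsto\hat u$ and $\theta$ act in the same way.

*The splits.* Conflicts among kept splits survive $\theta$, so an index that is live in the new tree was already live. Let $i$ be a kept live split and $w\in W_i'$. Then $\kappa(\beta_i)=b_i^\sigma$. Also $\hat\beta_j=\beta_j$ for all kept $j\geq i$, by the definition of $U$.

Consider a call $D_k(q)$ that has guards and is a part of $b_i^\sigma$. By Lemmas 5(b) and 6(c), whether it is blocked is settled by guards that are skeletons of kept splits below $i$. The views $w$ and $w^*$ agree on these skeletons. They contain $q$, so $\hat q=q$. The call is therefore stable, and (1) gives $\kappa'(\beta_i)=\theta(b_i^\sigma)$. This is (S).

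*The goal.* Suppose that $0$ is live and $w\in W_0'$. If $\kappa(u)\in S$, then all its parts have images in $S$ and are unchanged by trimming. The guards of its calls have images in $\mathrm{Eq}(S)$, so they belong to $Y$. Hence (1) gives
$$\kappa(u)\in S\implies u\in Y\ \text{ and }\ \kappa'(u)=\kappa(u).\tag{2}$$

Let $v$ have $\sigma$-view $w$ for the new simulator. Choose $v^*$ with $\sigma$-view $w^*$ for the old one, equal to $v$ outside the range of $\kappa$. For a Boolean value $a=\kappa(u)\in S$, (2) gives
$$v^*(a)=w^*(u)=w(u)=v(a).$$
So $v$ and $v^*$ agree on $S$. The old condition (G) and (2) now yield
$$t^\sigma[v]=t^\sigma[v^*]=\kappa(\gamma[w^*])=\kappa'(\gamma[w^*]).$$
Thus (G) holds for a decision tree, with tests and leaves in $Y$, that returns $\gamma[w^*]$ for $w\in W'_0$.

*The bound.* All the recipes we have built are decision trees with tests in $Y$. Their leaves are dummies, or decodings of subterms of $A\cup\theta(U)$. By Lemma 7, these decodings form a bounded set.

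Delete the challenges and keys that are no longer used, and discard the action of the permutations on unused names. Each remaining challenge appears in one of these decodings. On one side, its plaintext length is that of a subterm of $A\cup\theta(U)$. On the other side it is a neighbour of that length. So the dummies are bounded too. ∎

### D. Decision Procedure

It remains to bound the depth, since a branch may repeat a split.

**Lemma 9.** *If the goal has a certificate, it has a bounded one, recipes included.*

*Proof.* Start from the certificate of Lemma 8. Its pairs are still relevant.

An *obligation* at a node is a couple $(p,\Gamma)$. Here $p$ is the goal or the pair at a strict ancestor, and $\Gamma$ is the set of answered pairs below $p$ on the path to the node. All that is required of the subtree at this node is to be valid, and to compute each $p$ on the valuations satisfying its $\Gamma$.

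Discard the obligations whose $\Gamma$ is unsatisfiable on both sides. For each $p$, retain only its lowest occurrence, whose obligation implies the others. The path extends to a leaf at which all remaining occurrences are live. So at most $2N+1$ obligations remain, each with $|\Gamma|\le2N$. There are at most $(2|P|+2)^{(2N+1)^2}$ such sets of obligations.

If two nodes of a branch have the same set, replace the upper subtree by the lower one. This gives a smaller certificate that uses only existing pairs, simulators and recipes. Repeating the operation bounds the depth. ∎

*Proof of the Main Result.* By Lemmas 3 and 9, the goal is derivable exactly when it has a bounded certificate. Enumerate the finitely many candidates with their recipes, up to renaming of the names absent from the goal. Each can be checked: the conditions on simulators are decidable, and each equality in Definition 3 depends on a finite computable set of tests. ∎

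*Remark 1.* If the operations in (H2) take polynomial time, we recover the 3-NExpTime bound stated in [1]. The number $N$ is exponential in the input size. The depth of the tree, the number of distinct subterms of the pairs and skeletons, and the number of tests consulted in one evaluation are all $2^{N^{O(1)}}$. Guessing a certificate and exploring all outcomes of these tests costs one more exponential.

## VIII. Related Works

The problem, the axioms and the decidability statement are due to Koutsos [1], in the logic of Bana and Comon [2]. Several of our ingredients have counterparts in [1]. Decoding corresponds to his characterization of basic terms by their leaves (Proposition 5) and to his leaf frames. Our set $A$ plays the role of his set of subterms and guards. He also uses dummy plaintexts, to complete CCA2 instances. The difference lies in Lemmas 3–5 and in the single transformation of Section VII, which together replace his normalization of proofs.

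Other ideas are classical. Lemma 1 is a form of the completeness of the if-then-else equations [3], proved by the Shannon expansion used for decision diagrams [4]. Recipes are standard in the study of static equivalence [5]. Hiding the plaintexts that cannot be inspected recalls the patterns of Abadi and Rogaway [6]. Replacing unneeded subterms and counting the remaining ones follows small-attack arguments such as [7].

Describing both sides of a formula by one simulator is also the idea of bi-deduction [8]. That work and [9] address automated proof search in logics of this family. For reachability properties in the Bana–Comon model, a decidability result appears in [10].

## IX. Conclusion

Under (H1) and (H2), derivability from Koutsos's axioms amounts to the existence of a bounded case tree, and is therefore decidable. The one delicate point is the treatment of true guards in Lemma 5. It uses the restrictions on $\mathbf 0$, so allowing FA on that symbol would require a new argument. The status of reducible calls under specific length functions also remains open.

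## Appendix A. The CCA2 Axioms

In [1, Appendix II], an instance starts from a vector of public terms. Encryptions and guarded decryptions are then appended, using contexts over handles for earlier oracle answers. Finally, one side is renamed and components may be deleted.

These contexts are our recipes. We read the conditions on randomness as the soundness proof of [1] does: a challenge seed occurs only in its own challenge. Conversely, a simulator yields such a sequence by listing each challenge after the calls in its plaintexts. There are three differences of notation.

1. In [1], a challenge may have different seeds on the two sides. Our permutations absorb this. Two permutations give no more instances than one, because the schema is invariant under renaming.
2. In [1], guards are sorted. Their order affects neither $=_R$ nor, by (H2.3), lengths.
3. In [1], a challenge under the key of a call is guarded if its seed occurs in the $R$-normal form of the query, once all challenge plaintexts are replaced by a constant.

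Under (H1), the third convention selects exactly our guards, by induction on the nesting of calls. Indeed, with constant plaintexts, the expansions of $q$ and $q{\downarrow}$ are $R$-equal. Normalization creates no names, so only seeds of challenges in $q{\downarrow}$ can remain. All of these do remain, since by Lemma 2 they occur in every value of the expansion.

## Appendix B. Proof of Proposition 1

We use the soundness results of [1, Proposition 1 and Appendix II]: a derivable formula holds in every computational model in which $R_1$ holds, encryption is IND-CCA₂, and $\mathsf{EQL}$-related terms have equal lengths.

Fix a deterministic Turing machine with a unique halting configuration $H$, for which halting from a given configuration is undecidable. For each configuration $C$, take a free symbol $\mathsf{pad}_C$ and put $a_C=\mathsf{pad}_C(\mathsf n)$.

Let $\mathcal M$ be a computational model with an IND-CCA₂ scheme whose ciphertexts reveal the plaintext length. In $\mathcal M$, let $\mathsf{pad}_C$ return a fixed string, of length $1$ if $C$ halts and of length $2$ otherwise. Both predicates below are polynomial-time, branch invariant and sound in $\mathcal M$.

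*Without (H2).* Let $\mathsf{EQL}$ relate only $\pi_1\langle a_C,g^j(\mathsf n)\rangle$ and $a_H$, where $g$ is a free symbol and $C$ halts within $j$ steps. Consider
$$\{a_C\}^r_{\mathsf{pk}(k)}\sim\{a_H\}^r_{\mathsf{pk}(k)}.$$
If $C$ halts, this follows from CCA2 and R, without any call. Otherwise it is false in $\mathcal M$. The argument applies with or without (H1).

*Without (H1).* Put $\ell(\mathsf{pad}_C(u))=C$, extend $\ell$ to conditionals by (H2.2), and leave it undefined elsewhere. Let $C\asymp C'$ if the configurations are equal or one step apart. Then (H2) holds. Put $c_C=\mathsf{eq}(\mathbf 0(a_C),\mathbf 0(a_H))$ and consider
$$\mathsf{if}(c_C,\mathsf{true},\mathsf{false})\sim\mathsf{true}.$$
If $C$ does not halt, this is false in $\mathcal M$.

Otherwise let $C=C_0,\dots,C_p=H$ be the run. For $j<p$, take a challenge $x_j$ with key $k$ and plaintexts $a_{C_j}$ and $a_{C_{j+1}}$. Modulo $R$, the recipe $c'_j=\mathsf{eq}(D_k(x_j),\mathbf 0(a_H))$ expands to $c_{C_j}$ on the left and to $c_{C_{j+1}}$ on the right.

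Form the recipe that returns $\mathsf{true}$ if $c_C$ holds or if some $c'_j$ disagrees with the public test $c_{C_j}$, and returns $\mathsf{false}$ otherwise. On the left there is never a disagreement, so we obtain $\mathsf{if}(c_C,\mathsf{true},\mathsf{false})$. On the right, absence of disagreement forces $c_C$ to agree with $c_H=_R\mathsf{true}$, so the result is always $\mathsf{true}$. By Lemma 1, the formula follows from CCA2 by FA, Perm, Dup and R.

In both cases, the formula is derivable exactly when $C$ halts. ∎
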